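\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FS}{\mathcal{F}_{\mathrm{SDP\text{-}RLT}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gap}{\operatorname{gap}}

\title{Logarithmically Many RLT Levels Nearly Match Every Linear Relaxation of Bilinear Terms, on Average over Sign Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bilinear maximization over $[-1,1]^n$, adding a semidefinite programming (SDP) constraint to the reformulation-linearization technique (RLT) can improve the bound by an unbounded factor.
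We ask how much of this improvement any linear program can recover.
Fix $\eta\in(0,1)$, a graph of bilinear terms, and a linear relaxation with $s$ inequalities and arbitrary auxiliary variables.
We prove that, for every objective, the bound of this relaxation, averaged over the sign changes of the variables, is at least $1-\eta$ times the RLT bound of level $O_\eta(\log(sn))$.
The comparison is made on the same graph and the same objective.
For relaxations with $s$ semidefinite blocks of order at most $d$, level $O_\eta(d\log(sdn))$ suffices.
We also determine, over purely bilinear objectives, the best worst-case ratio to the SDP-RLT bound that $s$ linear inequalities can achieve.
For $8r^3\le s\le2^r$, it is $\Theta(\sqrt{r/\log s})$ on the complete bipartite graph $K_{r,r}$ and $\Theta(r/\log s)$ on the complete graph $K_r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study convex relaxations of the products $x_ix_j$, where $\bm x\in[-1,1]^n$ and $(i,j)$ ranges over the edges of a graph $G(V,E)$.
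The RLT relaxation replaces each product by a variable subject to the McCormick inequalities~\cite{mccormick}.
The SDP-RLT relaxation adds one semidefinite constraint~\cite{anstreicher}.
Watanabe, Sato, Nakata, and Kobayashi~\cite{watanabe} proved that this addition is redundant exactly on forests.
They also showed that, if $G$ contains $K_{r,r}$, it improves the bound for a Hadamard objective by a factor exceeding $\sqrt{r/2}$.
However, RLT is only one linear relaxation.
One can add cutting planes, introduce auxiliary variables, or move to higher levels of the RLT hierarchy~\cite{sherali}.
This raises the question of how much of the improvement is due to semidefinite programming itself.

Our main result reduces this question, for every graph, to a question about the RLT hierarchy.
A relaxation is chosen before the objective, since a single cut solves any one given objective.
We therefore test a relaxation $P$ on the $2^n$ equivalent copies of an objective $\bm c$ obtained by replacing some variables by their negatives.
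Let $\bar v_P(\bm c)$ be the average of the resulting upper bounds, and let $v_k(\bm c)$ be the bound of level-$k$ RLT, which is the same for all copies.
Theorem~\ref{thm:main} states that, if $P$ is described by $s$ linear inequalities in any number of variables, then
\[
 \bar v_P(\bm c)\ge(1-\eta)\,v_k(\bm c)
 \qquad\text{for every $\bm c$ and every }k\ge C_\eta\log(sn),
\]
where $C_\eta$ depends only on $\eta\in(0,1)$.
In particular, if the set $P$ is invariant under sign changes, it contains the level-$k$ relaxation scaled by $1-\eta$.
No symmetry of its description is required.
Theorem~\ref{thm:blocks} gives the corresponding statement for relaxations with small semidefinite blocks.

We then quantify the gap for purely bilinear objectives.
On average over sign changes of the variables, $s$ linear inequalities improve the McCormick bound by a factor of at most $O(\log(sn))$.
On average over independent signs of the coefficients, the factor is at most $O(\sqrt{\log(sn)})$ (Theorem~\ref{thm:average}).
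Both orders are attained.
For $8r^3\le s\le2^r$, the best worst-case ratio between a linear bound and the SDP-RLT bound is $\Theta(\sqrt{r/\log s})$ on $K_{r,r}$ and $\Theta(r/\log s)$ on $K_r$ (Theorem~\ref{thm:tradeoff}).
Thus linear programs of polynomial size reduce the worst-case ratio of order $\sqrt r$ in~\cite{watanabe} only by a factor of order $\sqrt{\log r}$, and a constant ratio requires $2^{\Omega(r)}$ inequalities.

Section~\ref{sec:fourier} recalls the tools we need from Fourier analysis, and Section~\ref{sec:relax} defines the relaxations.
The comparison with the RLT hierarchy is proved in Section~\ref{sec:main}, and the sharp ratios in Section~\ref{sec:gap}.
Section~\ref{sec:conclusion} closes with open questions.

\subsection{Related work}

Boland et al.~\cite{boland} used random signs and Hadamard matrices to separate the McCormick relaxation from the convex hull.
On bipartite graphs, Grothendieck's inequality places the SDP bound of a bilinear form within a constant factor of the optimum~\cite{alon}.
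Hopkins, Schramm, and Trevisan~\cite[Observation~1.5]{hopkins} showed that level $k$ of the Sherali--Adams hierarchy, which is the RLT hierarchy used here, has approximation ratio $\Theta(n/k)$ on $K_n$.
Our result for complete graphs extends this order to all linear relaxations, with $\log s$ in place of $k$.

Lower bounds for arbitrary linear formulations rest on the factorization method of Yannakakis~\cite{yannakakis}.
It has been applied to exact formulations on a given graph~\cite{aboulker}, and to approximations of spectrahedra by polyhedra or by small semidefinite blocks~\cite{braun,fawzi,song}.

The closest predecessors of Theorem~\ref{thm:main} are the theorems of Chan, Lee, Raghavendra, and Steurer~\cite{chan} and of Kothari, Meka, and Raghavendra~\cite{kmr}; see also~\cite{goos}.
They convert a small linear program for a constraint satisfaction problem into a Sherali--Adams certificate, by approximating rectangles with sums of nonnegative functions of few variables.
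We follow this strategy.
For general linear programs, their arguments plant a hard instance into one with polynomially more variables.
This changes the graph and loses a power in the exponent of the size bound.
Here the instance is kept, at the price of the factor $1-\eta$.
Brown-Cohen and Raghavendra~\cite{browncohen} obtained linear programming lower bounds directly for random constraint satisfaction problems.

Applying noise to the factors of a slack matrix is an idea of Kothari and Lin~\cite{kotharilin}, developed further by Pelleriti and Pokutta~\cite{pelleriti}, who test the factors against a truncated noise kernel.
Their lower bounds also hold for semidefinite formulations, so they do not separate linear relaxations from SDP-RLT.
We use a kernel weighted by an arbitrary RLT solution, which need not satisfy any global semidefinite constraint.
We control it by induction on the variables, in the spirit of the proofs of hypercontractivity~\cite{bonami} and of the bound of Kaibel and Weltge~\cite{kaibel}.

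\subsection{Notation}

Throughout, $G(V,E)$ is a simple graph with $V=\{1,\dots,n\}$ and $E\neq\emptyset$, and $N\coloneqq n+|E|$.
Logarithms are to base two.
The symbol $\circ$ denotes the entrywise product, and $\|\bm c\|_1$ is the sum of the absolute values of the entries of a coefficient vector $\bm c$.
For a matrix $\bm A$, we write $\bm A_{II}$ for a principal submatrix, $\|\bm A\|$ for the spectral norm, and $\|\bm A\|_F$ for the Frobenius norm.
The trace inner product is $\bm A\bullet\bm B$.
A real function is written as $\varphi=\varphi^+-\varphi^-$ with $\varphi^\pm=\max\{\pm\varphi,0\}$.
A \emph{kernel} is a function of two arguments, and $(\varphi\otimes\gamma)(\bm u,\bm z)\coloneqq\varphi(\bm u)\gamma(\bm z)$.
In indices, we identify $\pm1$ with $\pm$.

\section{Fourier analysis on the cube}\label{sec:fourier}

Give $\Omega_n\coloneqq\{-1,1\}^n$ the uniform probability measure.
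For $f\colon\Omega_n\to\mathbb R$ and $S\subseteq V$, put
\[
 \|f\|_p\coloneqq(\E|f|^p)^{1/p},\qquad
 \chi_S(\bm z)\coloneqq\prod_{i\in S}z_i,\qquad
 \hat f(S)\coloneqq\E[f\chi_S].
\]
We use the hypercontractive inequality in the following form; see~\cite[Chapters~9 and~10]{odonnell}.

\begin{theorem}[Bonami~\cite{bonami}]
If $0\le\sigma\le1$, then $\sum_S\sigma^{|S|}\hat f(S)^2\le\|f\|_{1+\sigma}^2$.
\end{theorem}

By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:hyper}
 \sum_S\sigma^{|S|}\,|\hat f(S)\hat g(S)|\le\|f\|_{1+\sigma}\|g\|_{1+\sigma}.
\end{equation}

A \emph{functional} is a linear map $\Lambda$ from the functions on $\Omega_n$ to $\mathbb R$.
For $I\subseteq V$ and $\alpha\in\{-1,1\}^I$, let $\mathbf 1_\alpha(\bm z)\coloneqq\prod_{i\in I}(1+\alpha_iz_i)/2$.
We call $\Lambda$ \emph{nonnegative on $I$} if $\Lambda(\mathbf 1_\alpha)\ge0$ for all such $\alpha$.
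If also $\Lambda(1)=1$, then $\Lambda$ acts on functions of $\bm z_I$ as the expectation under a probability distribution.

For $\rho\in(0,1)$ and a kernel $H$ on $\Omega_n\times\Omega_n$, define
\[
 B_\rho(\Lambda,H)\coloneqq\sum_S\rho^{|S|}\Lambda(\chi_S)\,\E_{\bm u,\bm z}\bigl[H(\bm u,\bm z)\chi_S(\bm u)\chi_S(\bm z)\bigr].
\]
This is linear in $\Lambda$ and in $H$, and $B_\rho(\Lambda,f\otimes g)=\sum_S\rho^{|S|}\Lambda(\chi_S)\hat f(S)\hat g(S)$.

To remove the last variable, write $f=f_0+z_nf_1$ and $g=g_0+z_ng_1$, where $f_0,f_1,g_0,g_1$ are functions on $\Omega_{n-1}$.
Note that $f\ge0$ means $|f_1|\le f_0$.
For $e=\pm1$ and a function $h$ on $\Omega_{n-1}$, put $\Lambda_e(h)\coloneqq\Lambda\bigl(h\cdot(1+ez_n)/2\bigr)$.
Separating the sets $S$ that contain $n$ from those that do not, we obtain
\begin{equation}\label{eq:recursion}
 B_\rho(\Lambda,f\otimes g)=\sum_{e=\pm1}B_\rho\bigl(\Lambda_e,\ f_0\otimes g_0+e\rho\,f_1\otimes g_1\bigr).
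\end{equation}

\section{Relaxations for bilinear terms}\label{sec:relax}

The set to be relaxed is
\[
 \F\coloneqq\{(\bm x,\bm w)\in\mathbb R^N:\ \bm x\in[-1,1]^n,\ w_{ij}=x_ix_j\ ((i,j)\in E)\}.
\]
Its convex hull is spanned by the points with $\bm x\in\Omega_n$.
For $k\ge2$, the \emph{level-$k$ RLT relaxation} linearizes the products of at most $k$ bound factors $1\pm x_i$ in distinct variables:
\[
 \F_k\coloneqq\Bigl\{\bigl((\Lambda(z_i))_{i\in V},(\Lambda(z_iz_j))_{(i,j)\in E}\bigr):\
 \Lambda(1)=1,\ \Lambda\text{ is nonnegative on all $I$ with }|I|\le k\Bigr\}.
\]
Products with repeated variables would not change this set, since $\Lambda$ can be applied to them as functions on $\Omega_n$.
The set $\F_2$ is the McCormick relaxation.
The SDP-RLT relaxation $\FS$ consists of the points of $\F_2$ for which some symmetric $\bm W\succeq\bm x\bm x^\top$ has $W_{ii}\le1$ for $i\in V$ and $W_{ij}=w_{ij}$ for $(i,j)\in E$.

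A \emph{linear relaxation of size $s\ge1$} is a set $P\supseteq\F$ that is the projection of a polyhedron defined by at most $s$ inequalities.
Any number of auxiliary variables and equations is allowed, and the coefficients are arbitrary real numbers.
For example, $\F_k$ has size $(2n)^k$.

An \emph{objective} is a vector $\bm c\in\mathbb R^N$.
We put
\[
 v_P(\bm c)\coloneqq\sup_{(\bm x,\bm w)\in P}\Bigl(\sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}c_{ij}w_{ij}\Bigr),
 \qquad
 q_{\bm c}(\bm z)\coloneqq\sum_{i\in V}c_iz_i+\sum_{(i,j)\in E}c_{ij}z_iz_j,
\]
and write $v_*$, $v_k$, $v_{\mathrm R}$, and $v_{\mathrm{SR}}$ for the values over $\F$, $\F_k$, $\F_2$, and $\FS$.
The objective is \emph{purely bilinear} if all $c_i$ vanish; in this case $v_{\mathrm R}(\bm c)=\|\bm c\|_1$.
Averaging $q_{\bm c}$ against the densities $1\pm\chi_S$ shows that $v_*(\bm c)$ is at least the absolute value of each coefficient.
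Hence
\begin{equation}\label{eq:l1}
 \|\bm c\|_1\le Nv_*(\bm c)\le Nv_k(\bm c).
\end{equation}

For $\bm u\in\Omega_n$, the \emph{sign change} $\bm c^{\bm u}$ has entries $u_ic_i$ and $u_iu_jc_{ij}$.
The values $v_*$, $v_k$, and $v_{\mathrm{SR}}$ are invariant under sign changes.
For a general relaxation we set
\[
 \bar v_P(\bm c)\coloneqq\E_{\bm u}\,v_P(\bm c^{\bm u}).
\]
Intersecting $P$ with $[-1,1]^N$ can only decrease $v_P$.
In all proofs of lower bounds we assume that this has been done, so that $P$ has $s'\coloneqq s+2N$ constraints.

\section{Near-optimality of the RLT hierarchy}\label{sec:main}

The proof evaluates $B_\rho$ on the slack kernel
\[
 M(\bm u,\bm z)\coloneqq v_P(\bm c^{\bm u})-q_{\bm c}(\bm u\circ\bm z)\in[0,2\|\bm c\|_1]
\]
in two ways.
For a suitable functional, the value is $\bar v_P(\bm c)-\rho^4v_k(\bm c)$.
On the other hand, $M$ is a sum of $s'$ products of nonnegative functions, and we show that $B_\rho$ is almost nonnegative on each such product.
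The first lemma is the standard factorization argument~\cite{yannakakis}.

\begin{lemma}\label{lem:slack}
Let $P$ be a linear relaxation of size $s$.
There are functions $g^1,\dots,g^{s'}\ge0$ on $\Omega_n$ such that, for every $\bm c$, we can write $M=\sum_{i}f^i\otimes g^i$ with $f^i\ge0$ and $\max f^i\cdot\max g^i\le2\|\bm c\|_1$.
\end{lemma}

\begin{proof}
For each $\bm z\in\Omega_n$, fix a lift of the point of $\F$ with $\bm x=\bm z$, and let $g^i(\bm z)$ be the slack of the $i$th inequality at this lift.
Let $f^i(\bm u)$ be the multiplier of that inequality in an optimal dual solution for $\bm c^{\bm u}$.
Linear programming duality gives the identity, and each summand is at most $M$.
\end{proof}

Call $\Lambda$ \emph{$\ell$-dominated} if
\[
 |\Lambda(\mathbf 1_\alpha\chi_S)|\le\Lambda(\mathbf 1_\alpha)
 \qquad(|I|\le\ell,\ \alpha\in\{-1,1\}^I,\ S\subseteq V\setminus I).
\]
The size of $S$ is unrestricted here.
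A little noise gives an RLT solution this property.

\begin{lemma}\label{lem:test}
Let $\rho\in(0,1)$, $\ell\ge1$, and $k\ge2$ satisfy $\rho^{k-\ell}\le((1-\rho)/2)^\ell$.
For every $\bm c$ there is an $\ell$-dominated functional $\Lambda$ with $\Lambda(1)=1$ such that, for every relaxation $P\subseteq[-1,1]^N$,
\[
 B_\rho(\Lambda,M)=\bar v_P(\bm c)-\rho^4v_k(\bm c).
\]
\end{lemma}

\begin{proof}
Let $(\bm x,\bm w)\in\F_k$ attain $v_k(\bm c)$.
The convex set $\F_k$ also contains $(-\bm x,\bm w)$, and hence $(\rho^2\bm x,\bm w)$.
Let $\Lambda^\circ$ be a functional representing the last point.
Put $\Lambda(\chi_S)\coloneqq\rho^{|S|}\Lambda^\circ(\chi_S)$ for $|S|\le k$ and $\Lambda(\chi_S)\coloneqq0$ otherwise.
Then
\[
 B_\rho(\Lambda,M)=\bar v_P(\bm c)-\rho^2\sum_ic_i\,\rho^2x_i-\rho^4\sum_{(i,j)\in E}c_{ij}w_{ij},
\]
which is the claimed value.

On any set of at most $k$ variables, $\Lambda$ is the expectation obtained by sampling from the distribution of $\Lambda^\circ$ and negating each variable independently with probability $(1-\rho)/2$.
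This proves domination when $|I|+|S|\le k$.
Since the hypothesis implies $k>\ell$, it also gives $\Lambda(\mathbf 1_\alpha)\ge((1-\rho)/2)^\ell$ for $|I|\le\ell$.
If $|I|+|S|>k$, then $\Lambda(\mathbf 1_\alpha\chi_S)$ is an average of numbers $\pm\Lambda(\chi_{S\cup T})$ with $T\subseteq I$.
Each has absolute value at most $\rho^{k-\ell}\le\Lambda(\mathbf 1_\alpha)$.
\end{proof}

The next lemma is the core of the argument.
For a fixed exponent $p$, let $\cost(H)$ be the infimum of $\sum_j\|\varphi_j\|_p\|\gamma_j\|_p$ over all finite representations $H=\sum_j\varphi_j\otimes\gamma_j$ with $\varphi_j,\gamma_j\ge0$.
The cost is subadditive.
We split the kernel in~\eqref{eq:recursion} into a \emph{common part}, which does not depend on $e$, and a \emph{conditional part}, which does.
The total cost does not increase even when the conditional part is charged extra.

\begin{lemma}\label{lem:split}
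Let $\rho\in(0,1)$ and $p\coloneqq1+\sqrt\rho$.
There is a $D>1$, depending only on $\rho$, with the following property.
For all $n\ge1$ and all $f,g\ge0$ on $\Omega_n$, there are kernels $H_0,H_+,H_-$ such that, for $e=\pm1$,
\[
 f_0\otimes g_0+e\rho\,f_1\otimes g_1=H_0+H_e,
 \qquad
 \cost(H_0)+D\cost(H_e)\le\|f\|_p\|g\|_p .
\]
\end{lemma}

\begin{proof}
Put $\sigma\coloneqq\sqrt\rho=p-1$ and $\theta\coloneqq\sqrt\sigma$, so that $\rho=\sigma\theta^2$.
Define constants
\[
 \delta\coloneqq\frac{\sigma(1-\sigma)}{100},\quad
 J\coloneqq\lceil\delta^{-2}\rceil,\quad
 L_0\coloneqq1,\quad
 L_{j+1}\coloneqq(L_j/\delta)^{p/(2-p)},\quad
 \xi_0\coloneqq\frac{\delta^2}{L_J}.
\]

\emph{Normalization.}
We may assume that $f,g\neq0$ and $\|f_0\|_p=\|g_0\|_p=1$.
Write $f_1=af_0$ and $g_1=bg_0$ with $|a|,|b|\le1$, where $a$ and $b$ vanish outside the supports of $f_0$ and $g_0$.
From now on, expectations and norms of factors in the first argument are taken with respect to the probability density $f_0^p$, and in the second argument with respect to $g_0^p$.
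It suffices to split $1+e\rho\,a\otimes b$ with costs measured in these norms, and then to multiply by $f_0\otimes g_0$.

For $|t|\le1$, let
\[
 \psi(t)\coloneqq\frac{(1+t)^p+(1-t)^p}{2}-1=\sum_{j\ge1}\binom p{2j}t^{2j}.
\]
Since $1<p<2$, the coefficients are nonnegative.
The first is $p\sigma/2$, and their sum is $2^{p-1}-1\le1$.
Thus, for $|t|\le1$ and $0\le\lambda\le1$,
\begin{equation}\label{eq:psi}
 \tfrac{p\sigma}2t^2\le\psi(t)\le\min\bigl\{t^2,\ \tfrac{p\sigma}2t^2+t^4\bigr\},
 \qquad\psi(\lambda t)\le\lambda^2\psi(t).
\end{equation}
Set $\Psi(\varphi,\gamma)\coloneqq(\E\psi(\varphi)+\E\psi(\gamma))/p$, $y\coloneqq\Psi(a,b)$, and $\xi\coloneqq(\E a^2+\E b^2)^{1/2}$.
Then $\sigma\xi^2/2\le y\le\xi^2$.
The right-hand side of the desired inequality equals
\begin{equation}\label{eq:budget}
 R\coloneqq\bigl[(1+\E\psi(a))(1+\E\psi(b))\bigr]^{1/p}\ge(1+py)^{1/p}\ge1+y-\xi^4 .
\end{equation}

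\emph{Two elementary splittings.}
Let $t>0$ and $\theta|\varphi|,\theta|\gamma|\le\sqrt t$.
If $\zeta,\zeta'$ are uniform signs with $\E\zeta\zeta'=\sigma$, then
\[
 t\pm\rho\,\varphi\otimes\gamma=\E_{\zeta,\zeta'}\bigl[(\sqrt t+\zeta\theta\varphi)\otimes(\sqrt t\pm\zeta'\theta\gamma)\bigr],
\]
and all factors are nonnegative.
Apply~\eqref{eq:hyper} in one variable to $\zeta\mapsto\|\sqrt t+\zeta\theta\varphi\|_p$ and $\zeta'\mapsto\|\sqrt t\pm\zeta'\theta\gamma\|_p$.
This gives
\begin{equation}\label{eq:basic}
 \cost(t\pm\rho\,\varphi\otimes\gamma)\le t\Bigl[\bigl(1+\E\psi(\theta\varphi/\sqrt t)\bigr)\bigl(1+\E\psi(\theta\gamma/\sqrt t)\bigr)\Bigr]^{1/p}.
\end{equation}
The right-hand side is at most $t\exp(Y)$, where $Y\coloneqq\Psi(\theta\varphi/\sqrt t,\theta\gamma/\sqrt t)\le(\E\varphi^2+\E\gamma^2)/t$.
If $\E\varphi^2+\E\gamma^2\le t$, then $\exp(Y)\le1+Y+Y^2$, and so
\begin{equation}\label{eq:basic2}
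 \cost(t\pm\rho\,\varphi\otimes\gamma)\le t+t\,\Psi\Bigl(\frac{\theta\varphi}{\sqrt t},\frac{\theta\gamma}{\sqrt t}\Bigr)+\frac{(\E\varphi^2+\E\gamma^2)^2}{t}.
\end{equation}
The second splitting is the identity
\begin{equation}\label{eq:abs}
 t+e\rho\,\varphi\otimes\gamma=\bigl(t-\rho\,|\varphi|\otimes|\gamma|\bigr)+2\rho\bigl(\varphi^+\otimes\gamma^{e}+\varphi^-\otimes\gamma^{-e}\bigr).
\end{equation}
Its first summand is a common part, and it obeys the bound~\eqref{eq:basic2} because $\psi$ is even.
Its second summand is a conditional part of cost at most $4\|\varphi\|_p\|\gamma\|_p$.

\emph{The case $\xi\ge\xi_0$.}
Take $H_0=0$.
By~\eqref{eq:psi} and~\eqref{eq:basic},
\[
 \cost(H_e)\le\bigl[(1+\sigma\E\psi(a))(1+\sigma\E\psi(b))\bigr]^{1/p}.
\]
One of $\E\psi(a)$ and $\E\psi(b)$ is at least $y_0\coloneqq\sigma\xi_0^2/4$.
Hence $D\cost(H_e)\le R$ whenever $D\le D_1\coloneqq((1+y_0)/(1+\sigma y_0))^{1/p}$, and $D_1>1$.

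\emph{The case $\xi<\xi_0$.}
If $\xi=0$, take $H_0=1$ and $H_e=0$.
Otherwise the intervals $(L_j\xi,L_{j+1}\xi]$, $0\le j<J$, are disjoint.
For one of them, say $(L\xi,L'\xi]$, the values of $|a|$ and $|b|$ in that interval contribute at most $\delta^2\xi^2$ to $\E a^2+\E b^2$.
Write $a=a_1+a_2+a_3$, where the summands are the restrictions of $a$ to $\{|a|\le L\xi\}$, $\{L\xi<|a|\le L'\xi\}$, and $\{|a|>L'\xi\}$.
Do the same for $b$.
We have $\E|a_3|^p\le(L'\xi)^{p-2}\xi^2$, and likewise for $b_3$.
Therefore
\begin{equation}\label{eq:pieces}
 L'\xi\le\delta^2,\qquad
 \E a_2^2+\E b_2^2\le\delta^2\xi^2,\qquad
 \|a_3\|_p,\ \|b_3\|_p\le\delta\xi/L .
\end{equation}
Expand
\[
 a\otimes b=a_1\otimes b_1+\bigl(a_3\otimes b_1+a_1\otimes b_3\bigr)+\bigl(a\otimes b_2+a_2\otimes(b-b_2)\bigr)+a_3\otimes b_3 .
\]
We divide the constant $1$ among these six terms.
The first receives $t_1\coloneqq(L\xi/\delta)^2\le\delta^2$, each of the next four receives $\delta$, and the last receives $t_3\coloneqq1-t_1-4\delta\ge\max\{\sigma,1/2\}$.

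\begin{enumerate}
\item[(i)]
Put all of $t_1+e\rho\,a_1\otimes b_1$ into the conditional part.
Here $|a_1|,|b_1|\le\delta\sqrt{t_1}$ and $\xi^2\le\delta^2t_1$.
By~\eqref{eq:psi}, $t_1\psi(\theta a_1/\sqrt{t_1})\le\sigma\psi(a_1)+\delta^2a_1^2$, and likewise for $b_1$.
By~\eqref{eq:basic2}, the cost is at most $t_1+\sigma\Psi(a_1,b_1)+\delta\xi^2$.

\item[(ii)]
Write $\delta+e\rho\,a_3\otimes b_1$ as
\[
 (\delta-L\xi|a_3|)\otimes1+\bigl[a_3^+\otimes(L\xi+e\rho b_1)+a_3^-\otimes(L\xi-e\rho b_1)\bigr].
\]
All factors are nonnegative.
The common part costs at most $\delta$.
The conditional part, in brackets, costs at most $4L\xi\|a_3\|_p\le4\delta\xi^2$.
The term $a_1\otimes b_3$ is treated symmetrically.

\item[(iii)]
Split $\delta+e\rho\,a\otimes b_2$ by~\eqref{eq:abs}, with $t=\delta$, $\varphi=\sqrt\delta\,a$, and $\gamma=b_2/\sqrt\delta$.
By~\eqref{eq:pieces}, $|\varphi|,|\gamma|\le\sqrt\delta$ and $\E\varphi^2,\E\gamma^2\le\delta\xi^2$.
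By~\eqref{eq:basic2}, the common part costs at most $\delta+3\delta\xi^2$.
Since $p<2$, the conditional part costs at most $4\delta\xi^2$.
The term $a_2\otimes(b-b_2)$ is treated symmetrically.

\item[(iv)]
Split $t_3+e\rho\,a_3\otimes b_3$ by~\eqref{eq:abs}.
Since $\theta\le\sqrt{t_3}$, inequalities~\eqref{eq:psi} and~\eqref{eq:basic2} bound the cost of the common part by $t_3+\sigma\Psi(a_3,b_3)+\delta\xi^2$.
By~\eqref{eq:pieces}, the conditional part costs at most $4\delta^2\xi^2\le\delta\xi^2$.
\end{enumerate}

Let $H_0$ be the sum of the common parts and $H_e$ the sum of the conditional parts.
Since $\Psi(a_1,b_1)+\Psi(a_3,b_3)\le y$, we obtain
\[
 \cost(H_0)+\cost(H_e)\le1+\sigma y+25\delta\xi^2,
 \qquad
 \cost(H_e)\le t_1+2\xi^2\le2(L_J/\delta)^2\xi^2 .
\]
Take $D\coloneqq\min\{D_1,\,1+\delta^3/(2L_J^2)\}$.
Then $\cost(H_0)+D\cost(H_e)\le1+\sigma y+26\delta\xi^2$.
This is at most $R$ by~\eqref{eq:budget}, because $(1-\sigma)y\ge50\delta\xi^2$ and $\xi^4\le\delta\xi^2$.
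\end{proof}

Induction now gives an error bound that does not depend on the number of variables.

\begin{lemma}\label{lem:positive}
Let $\rho$, $p$, and $D$ be as in Lemma~\ref{lem:split}.
If $\Lambda$ is $\ell$-dominated and $f,g\ge0$, then
\[
 B_\rho(\Lambda,f\otimes g)\ge-D^{-\ell}\Lambda(1)\,\|f\|_p\|g\|_p .
\]
\end{lemma}

\begin{proof}
If $\ell=0$, then $|\Lambda(\chi_S)|\le\Lambda(1)$ for all $S$, and the claim follows from~\eqref{eq:hyper} since $\rho\le p-1$.
If $n=0$, the left-hand side is nonnegative.
We proceed by induction on $n$, for all $\ell$ simultaneously.
Let $n,\ell\ge1$.
The functional $\Lambda_++\Lambda_-$ is $\ell$-dominated.
Each $\Lambda_e$ is $(\ell-1)$-dominated, and in particular $\Lambda_e(1)\ge0$.
By~\eqref{eq:recursion}, Lemma~\ref{lem:split}, and the induction hypothesis applied to each product in a representation of $H_0$ or $H_e$,
\begin{align*}
 B_\rho(\Lambda,f\otimes g)
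 &=B_\rho(\Lambda_++\Lambda_-,H_0)+\sum_{e}B_\rho(\Lambda_e,H_e)\\
 &\ge-D^{-\ell}\sum_e\Lambda_e(1)\bigl(\cost(H_0)+D\cost(H_e)\bigr)
 \ge-D^{-\ell}\Lambda(1)\|f\|_p\|g\|_p.\qedhere
\end{align*}
\end{proof}

The main result follows by combining these lemmas.

\begin{theorem}[Near-optimality of RLT]\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property.
Let $G$ be a graph on $n$ vertices, let $P$ be a linear relaxation of size $s$, and let $k\ge C_\eta\log(sn)$.
Then
\[
 \bar v_P(\bm c)\ge(1-\eta)\,v_k(\bm c)\qquad\text{for every }\bm c\in\mathbb R^N .
\]
\end{theorem}

\begin{proof}
Choose $\rho$ with $\rho^4=1-\eta/2$, and let $\ell\coloneqq\lceil\log(4Ns'/\eta)/\log D\rceil$.
Since $\ell=O_\eta(\log(sn))$, the hypothesis of Lemma~\ref{lem:test} holds if $C_\eta$ is large enough.
For the functional of that lemma, Lemmas~\ref{lem:slack} and~\ref{lem:positive} and inequality~\eqref{eq:l1} give
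\[
 \bar v_P(\bm c)-\rho^4v_k(\bm c)=\sum_{i=1}^{s'}B_\rho(\Lambda,f^i\otimes g^i)
 \ge-2s'D^{-\ell}\|\bm c\|_1\ge-\frac\eta2\,v_k(\bm c).\qedhere
\]
\end{proof}

No averaging appears in the following consequence.
On every graph, it determines the logarithm of the size needed to approximate SDP-RLT, up to a factor $O_\eta(\log n)$ and a factor $1-\eta$ in the accuracy.

\begin{corollary}\label{cor:sandwich}
Let $\mathcal K$ be $\FS$ or $\operatorname{conv}\F$, let $t\ge1$, and let $\eta\in(0,1)$.
If some linear relaxation of size $s$ is contained in $t\mathcal K$, then $(1-\eta)\F_k\subseteq t\mathcal K$ for $k\ge C_\eta\log(sn)$.
Conversely, if $\F_k\subseteq t\mathcal K$, then some linear relaxation of size $(2n)^k$ is contained in $t\mathcal K$.
\end{corollary}

\begin{proof}
The set $\mathcal K$ is compact, convex, and invariant under sign changes.
Thus $P\subseteq t\mathcal K$ gives $(1-\eta)v_k(\bm c)\le\bar v_P(\bm c)\le t\,v_{\mathcal K}(\bm c)$ for all $\bm c$, which is the first inclusion.
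For the converse, take $P=\F_k$.
\end{proof}

The comparison extends to semidefinite constraints of small order.
This includes second-order cone constraints, since a cone of dimension $m$ can be represented by $O(m)$ blocks of order two.

\begin{theorem}\label{thm:blocks}
For every $\eta\in(0,1)$ there is a constant $C'_\eta$ with the following property.
Let $P\supseteq\F$ be the projection of a set defined by linear equations and $s\ge1$ linear matrix inequalities of order at most $d$.
If $k\ge C'_\eta\,d\log(sdn)$, then $\bar v_P(\bm c)\ge(1-\eta)v_k(\bm c)$ for every $\bm c$.
\end{theorem}

\begin{proof}
Restrict the formulation to the affine hull of its feasible set, and compress each block to its range at a relative interior point.
The resulting formulation is equivalent and strictly feasible.
Strong duality then gives, as in Lemma~\ref{lem:slack},
\[
 M(\bm u,\bm z)=\sum_{i=1}^{s'}\bm X_i(\bm u)\bullet\bm Y_i(\bm z),
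\]
where all matrices are positive semidefinite of order at most $d$.

Fix $i$ and drop the index.
We rescale the factors; compare~\cite{briet}.
Compress both to the sum of the ranges of the matrices $\bm X(\bm u)$, and let $\bar{\bm X}$ maximize the determinant over the convex hull of these matrices.
After mutually dual congruences, we may assume that $\bar{\bm X}=\bm I$.
Optimality of $\bar{\bm X}$ gives $\operatorname{tr}\bm X(\bm u)\le d$, and $\operatorname{tr}\bm Y(\bm z)=\bar{\bm X}\bullet\bm Y(\bm z)\le2\|\bm c\|_1$.

Put $\varepsilon\coloneqq\eta/(12s'dN)$, and take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ points.
Rounding the eigenvectors of $\bm X(\bm u)$ to the net gives a matrix $\bm X'(\bm u)=\sum_{\bm a}f^{\bm a}(\bm u)\,\bm a\bm a^\top$ with $0\le f^{\bm a}\le d$ and $\|\bm X(\bm u)-\bm X'(\bm u)\|_F\le2\varepsilon d$.

Choose $\rho$ as before, and choose $\ell=O_\eta(d\log(sdn))$ with $D^{-\ell}(3/\varepsilon)^d\le\varepsilon$.
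Let $\Lambda$ be given by Lemma~\ref{lem:test}.
Lemma~\ref{lem:positive}, applied to the products $f^{\bm a}\otimes\bm a^\top\bm Y\bm a$, shows that $B_\rho(\Lambda,\bm X'\bullet\bm Y)\ge-2\varepsilon d\|\bm c\|_1$.
Since $|\Lambda(\chi_S)|\le1$, we also have $|B_\rho(\Lambda,\varphi\otimes\gamma)|\le\|\varphi\|_2\|\gamma\|_2$ for arbitrary real $\varphi,\gamma$.
Summing over matrix entries and using the Cauchy--Schwarz inequality gives $|B_\rho(\Lambda,(\bm X-\bm X')\bullet\bm Y)|\le4\varepsilon d\|\bm c\|_1$.
Adding the $s'$ blocks, we conclude that
\[
 \bar v_P(\bm c)-\rho^4v_k(\bm c)\ge-6s'\varepsilon d\|\bm c\|_1\ge-\frac\eta2v_k(\bm c).\qedhere
\]
\end{proof}

\section{Quantifying the gap between linear relaxations and SDP-RLT}\label{sec:gap}

In this section all objectives are purely bilinear, and
\[
 \gap(P)\coloneqq\sup_{\bm c\ne\bm0}\frac{v_P(\bm c)}{v_{\mathrm{SR}}(\bm c)}.
\]

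We build functionals from local Gaussian distributions, following Charikar, Makarychev, and Makarychev~\cite{cmm}.
For $\bm\tau\in\{-1,1\}^E$, let $\bm A$ be the symmetric matrix with entries $\tau_{ij}$ on the edges and zeros elsewhere.
Given $t\ge1$, call $I\subseteq V$ \emph{good} if $\|\bm A_{II}\|\le t$.
All pairs are good, and subsets of good sets are good.
For a good set $S$, let $\Lambda^{\bm\tau,t}(\chi_S)$ be the expected product of the signs of a centered Gaussian vector with covariance $\bm I+\bm A_{SS}/t$.
For other $S$, let it be zero.
These Gaussian distributions have consistent marginals, so $\Lambda^{\bm\tau,t}$ is nonnegative on every good set.
Moreover,
\begin{equation}\label{eq:arcsin}
 \tau_{ij}\,\Lambda^{\bm\tau,t}(z_iz_j)=\frac2\pi\arcsin\frac1t\ge\frac2{\pi t}\qquad((i,j)\in E).
\end{equation}
For $t=k$, all sets of size at most $k$ are good.
Taking $\bm\tau$ to be the sign pattern of $\bm c$, we obtain
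\begin{equation}\label{eq:vk}
 v_k(\bm c)\ge\frac{2}{\pi k}\,\|\bm c\|_1 .
\end{equation}

For random signs we want to take $t$ of order $\sqrt k$.
Then some small sets fail to be good, and Theorem~\ref{thm:main} does not apply.
The next lemma tolerates such sets.
Its weights depend only on the factor $g$, which in Lemma~\ref{lem:slack} is independent of the objective.

\begin{lemma}\label{lem:typical}
For every $g\ge0$ there is a probability distribution $\mu_g$ on the subsets of $V$ with the following property.
Suppose that $|\Lambda(\chi_S)|\le1$ for all $S$, and that $\Lambda$ is nonnegative on every set outside a family $\mathcal B$.
Then, for every $f\ge0$,
\[
 B_{1/5}(\Lambda,f\otimes g)\ge-\|f\|_2\|g\|_2\Bigl(\sum_{I\in\mathcal B}4^{-|I|}\mu_g(I)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\rho=1/5$ and assume $g\ne0$.
For $e=\pm1$, define nonnegative functions of one variable fewer by
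\[
 U_ef\coloneqq\frac{f_0+e\sqrt\rho\,|f_1|}{\sqrt2},\qquad Q_ef\coloneqq\sqrt{2\rho}\,(f_1)^{e}.
\]
Direct expansion gives
\begin{align*}
 f_0\otimes g_0+z_n\rho\,f_1\otimes g_1&=\sum_eU_ef\otimes U_{-e}g+\sum_eQ_ef\otimes Q_{ez_n}g,\\
 \sum_e\|U_ef\|_2^2+2\sum_e\|Q_ef\|_2^2&=\|f_0\|_2^2+5\rho\|f_1\|_2^2=\|f\|_2^2 .
\end{align*}
For $I\subseteq V$ and $\bm e\in\Omega_n$, remove the variables of $f$ in the order $i=n,\dots,1$, using $Q_{e_i}$ if $i\in I$ and $U_{e_i}$ otherwise.
The result is a number $f_I(\bm e)\ge0$.
Put $m_I(f)\coloneqq(\sum_{\bm e}f_I(\bm e)^2)^{1/2}$.
The second identity gives $\sum_I2^{|I|}m_I(f)^2=\|f\|_2^2$.
We may therefore define $\mu_g(I)\coloneqq2^{|I|}m_I(g)^2/\|g\|_2^2$.

Apply~\eqref{eq:recursion} to evaluation at a point $\bm z$, and use the first identity at each step.
This gives
\[
 \sum_S\rho^{|S|}\hat f(S)\hat g(S)\chi_S(\bm z)=\sum_Ih_I(\bm z),
 \qquad
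 h_I(\bm z)\coloneqq\sum_{\bm e}f_I(\bm e)\,g_I(\bm e\circ\bm z^{(I)}),
\]
where $\bm z^{(I)}$ equals $\bm z$ on $I$ and $-1$ elsewhere.
Hence $B_\rho(\Lambda,f\otimes g)=\sum_I\Lambda(h_I)$.
Each $h_I$ is a nonnegative function of $\bm z_I$, so $\Lambda(h_I)\ge0$ for $I\notin\mathcal B$.
Also $h_I(\bm z)=2^n\sum_S\hat f_I(S)\hat g_I(S)\chi_S(\bm z^{(I)})$, so Parseval's identity gives $|\Lambda(h_I)|\le m_I(f)m_I(g)$ for every $I$.
Finally,
\[
 \sum_{I\in\mathcal B}m_I(f)m_I(g)\le\|f\|_2\Bigl(\sum_{I\in\mathcal B}2^{-|I|}m_I(g)^2\Bigr)^{1/2}
\]
by the Cauchy--Schwarz inequality, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:average}
There is an absolute constant $\kappa>0$ such that the following hold for every graph $G$ on $n$ vertices, every linear relaxation $P$ of size $s$, and every purely bilinear $\bm c$.
\begin{enumerate}
\item[\textup{(a)}] $\bar v_P(\bm c)\ge\kappa\,v_{\mathrm R}(\bm c)/\log(sn)$.
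\item[\textup{(b)}] For uniform $\bm\tau\in\{-1,1\}^E$, we have $\E_{\bm\tau}v_P(\bm\tau\circ\bm c)\ge\kappa\,v_{\mathrm R}(\bm c)/\sqrt{\log(sn)}$.
\item[\textup{(c)}] If $G$ has a subgraph with $h$ vertices and $m\ge1$ edges, then $\gap(P)\ge\frac\kappa4\sqrt{m/(h\log(sn))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} with $\eta=1/2$ and from~\eqref{eq:vk}.

For (b), we may assume $\bm c\ge\bm0$.
Choose a positive integer $k=O(\log(sn))$ with $2s'2^{-k}\le1/(1000\sqrt k)$, and put $t\coloneqq9\sqrt k$.
Fix $I$ with $|I|\le k$.
The unit sphere of $\mathbb R^I$ has a $1/4$-net with at most $9^k$ points, and $\|\bm A_{II}\|$ is at most twice the maximum of $|\bm a^\top\bm A_{II}\bm a|$ over the net.
Each such form is a sum of independent signs whose squared coefficients add up to at most $2$.
By Hoeffding's inequality, $I$ fails to be good with probability at most $2\cdot9^k\exp(-t^2/16)\le4^{-k}$.
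If $\mathcal B$ denotes the family of sets that are not good, it follows that
\begin{equation}\label{eq:bad}
 4^{-|I|}\Pr\nolimits_{\bm\tau}[I\in\mathcal B]\le4^{-k}\qquad\text{for every }I\subseteq V.
\end{equation}
For each $\bm\tau$, evaluate $B_{1/5}(\Lambda^{\bm\tau,t},\cdot)$ on the slack kernel of $\bm\tau\circ\bm c$.
Lemmas~\ref{lem:slack} and~\ref{lem:typical}, together with~\eqref{eq:arcsin}, give
\[
 \bar v_P(\bm\tau\circ\bm c)-\frac{2\|\bm c\|_1}{25\pi t}
 \ge-2\|\bm c\|_1\sum_{i=1}^{s'}\Bigl(\sum_{I\in\mathcal B}4^{-|I|}\mu_{g^i}(I)\Bigr)^{1/2}.
\]
The distributions $\mu_{g^i}$ do not depend on $\bm\tau$.
By Jensen's inequality and~\eqref{eq:bad}, the right-hand side has expectation at least $-2s'2^{-k}\|\bm c\|_1$.
Since the law of $\bm\tau\circ\bm c$ is invariant under sign changes,
\[
 \E_{\bm\tau}v_P(\bm\tau\circ\bm c)\ge\Bigl(\frac2{225\pi}-\frac1{1000}\Bigr)\frac{\|\bm c\|_1}{\sqrt k},
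\]
which proves (b).

For (c), let $\bm c$ be the indicator vector of the edges of the subgraph, and let $\bm A'$ be its adjacency matrix signed by $\bm\tau$.
Grothendieck's inequality (see~\cite{alon}) states that $\sum_{i,j}A'_{ij}\bm a_i^\top\bm b_j\le2\max_{\bm u,\bm z\in\Omega_h}\bm u^\top\bm A'\bm z$ for vectors $\bm a_i,\bm b_j$ of norm at most one.
Hence $v_{\mathrm{SR}}(\bm\tau\circ\bm c)\le\max_{\bm u,\bm z}\bm u^\top\bm A'\bm z$.
This is a maximum of $4^h$ sums of $m$ independent signs, with coefficients at most $2$ in absolute value.
Its expectation is therefore at most $\sqrt{8m\ln4^h}\le4\sqrt{mh}$.
Now combine (b) with $\E v_P(\bm\tau\circ\bm c)\le\gap(P)\,\E v_{\mathrm{SR}}(\bm\tau\circ\bm c)$.
\end{proof}

These bounds are attained on complete bipartite and complete graphs.

\begin{theorem}[Size--gap trade-off]\label{thm:tradeoff}
Let $8r^3\le s\le2^r$.
The infimum of $\gap(P)$ over linear relaxations $P$ of size $s$ is
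\[
 \Theta\Bigl(\sqrt{\frac r{\log s}}\Bigr)\quad\text{for }G=K_{r,r},
 \qquad\qquad
 \Theta\Bigl(\frac r{\log s}\Bigr)\quad\text{for }G=K_r,
\]
with absolute implied constants.
\end{theorem}

\begin{proof}
In this range $\log(sn)=\Theta(\log s)$.
The lower bound for $K_{r,r}$ is Theorem~\ref{thm:average}(c).
For $K_r$, take $c_{ij}=-1$ on all edges.
Then $v_{\mathrm R}(\bm c)=r(r-1)/2$, while $\bm1^\top\bm W\bm1\ge0$ gives $v_{\mathrm{SR}}(\bm c)\le r/2$.
Theorem~\ref{thm:average}(a) gives the lower bound.

For the upper bounds, let $k\coloneqq\lfloor\log(s/(2r^2))\rfloor$, so that $\max\{2,\frac13\log s\}\le k\le r$.
Since $v_*\le v_{\mathrm{SR}}$, it suffices to compare $v_P$ with $v_*$.

For $K_{r,r}$, divide one side into groups $I_1,\dots,I_m$ of size at most $k$, where $m=\lceil r/k\rceil$, and let $j$ range over the other side.
For each group $I$, introduce variables $\lambda_\alpha$ and $y_{\alpha j}$ for $\alpha\in\{-1,1\}^I$, and require
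\[
 |y_{\alpha j}|\le\lambda_\alpha,\quad
 \sum_\alpha\lambda_\alpha=1,\quad
 x_i=\sum_\alpha\alpha_i\lambda_\alpha,\quad
 x_j=\sum_\alpha y_{\alpha j},\quad
 w_{ij}=\sum_\alpha\alpha_iy_{\alpha j}\quad(i\in I).
\]
This is a linear relaxation $P$ with at most $2r^22^k\le s$ inequalities.
For each group $I_a$, choose $\alpha^a$ maximizing $\sum_j|t_{aj}|$, where $t_{aj}\coloneqq\sum_{i\in I_a}c_{ij}\alpha^a_i$.
With independent uniform signs $\zeta_a$, Khintchine's inequality gives
\[
 v_P(\bm c)\le\sum_{j}\sum_a|t_{aj}|
 \le\sqrt m\sum_j\Bigl(\sum_at_{aj}^2\Bigr)^{1/2}
 \le\sqrt{3m}\ \E\sum_j\Bigl|\sum_a\zeta_at_{aj}\Bigr|
 \le\sqrt{3m}\,v_*(\bm c).
\]
The last step sets $\bm x_{I_a}=\zeta_a\alpha^a$ and chooses each $x_j$ optimally.

For $K_r$, identify $V$ with a subset of a field with $2^h$ elements, where $r\le2^h<2r$.
Let $k'$ be the largest power of two not exceeding $k$, and let $U$ be an additive subgroup of order $k'$.
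For each field element $\lambda\ne0$, the cosets of $\lambda U$ divide $V$ into at most $r$ nonempty parts.
Define $P$ by requiring, for every $\lambda$ and every part, that the coordinates of $(\bm x,\bm w)$ inside the part form a convex combination of the corresponding sign points.
This takes at most $2r^22^k\le s$ inequalities.

For a fixed $\lambda$, the optimal values of the parts add up to at most $v_*(\bm c)$.
Indeed, multiplying their maximizers by independent uniform signs makes the other edges contribute zero in expectation.
Each edge lies inside a part for exactly $k'-1$ values of $\lambda$.
Summing over $\lambda$ gives $(k'-1)v_P(\bm c)\le2r\,v_*(\bm c)$, so $\gap(P)\le8r/k$.
\end{proof}

\begin{remark}
The order of the level in Theorem~\ref{thm:main} cannot be reduced.
For $c_{ij}=-1$ on $K_r$, the last construction has $\bar v_P(\bm c)=O(r^2/\log s)$, whereas $v_k(\bm c)=\Omega(r^2/k)$ by~\eqref{eq:vk}.
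Hence $k=\Omega_\eta(\log s)$ is necessary throughout the range $8r^3\le s\le2^r$.
\end{remark}

\begin{remark}
For the same objective, Theorem~\ref{thm:blocks} and~\eqref{eq:vk} show that a relaxation with $s$ semidefinite blocks of order at most $d$ has gap $\Omega(r/(d\log(sdr)))$ on $K_r$.
With polynomially many blocks, a constant gap therefore requires a block of order $\Omega(r/\log r)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On every graph, and on average over sign changes of any objective, a linear relaxation with $s$ inequalities is matched within a factor $1-\eta$ by RLT of level $O_\eta(\log(sn))$.
An improvement by more than this factor that SDP-RLT makes over that level therefore persists against all linear relaxations of size $s$.
For $K_{r,r}$ and $K_r$, we found the best worst-case ratio for purely bilinear objectives up to absolute constants, when $8r^3\le s\le2^r$.

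Two questions remain.
Our proof gives a constant $C_\eta$ that is doubly exponential in a power of $1/\eta$, and we do not know whether a polynomial dependence suffices.
The argument also needs $\eta>0$, so it does not decide whether a small exact linear formulation forces a low level of RLT to be exact.

\end{document}
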